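# Lur'e systems on curved cones: uniqueness, passivity and errors in data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a set-valued Lur'e system keeps unique solutions when its output matrix is slightly wrong. The feedback is the normal cone to a translated convex cone. Suppose that the feedthrough is zero and that the cone is a product of second-order cones of dimension at least three and semidefinite cones of order at least two. We prove that state and multiplier are unique for all Lipschitz drifts and translations if and only if $CB$ becomes symmetric positive definite when its block rows are multiplied by suitable positive numbers. Thus the usual passivity condition is necessary, up to a rescaling of the outputs. Two classes of nonzero feedthrough are also treated. For a semialgebraic cone with nonempty interior, zero feedthrough and injective $B$, a dichotomy follows. If the cone is polyhedral, a passive system keeps uniqueness under every small error in $C$. Otherwise, almost every small error destroys uniqueness for some $C^\infty$ translation.

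## 1 Introduction

Set-valued Lur'e systems couple a differential equation with a monotone feedback relation. They include complementarity systems and sweeping processes. Given matrices $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m\times m}$, a closed convex set $K\subset\mathbb R^m$ and Lipschitz functions $f,h$, we consider

$$
(\mathcal S)\qquad
\begin{cases}
\dot x(t)=f(t,x(t))+B\lambda(t),\\
y(t)=Cx(t)+D\lambda(t),\\
\lambda(t)\in-N_{K+h(t,x(t))}(y(t)),\\
x(0)=x_0 .
\end{cases}
$$

The well-posedness results of [8, 9, 15, 19] rest on passivity, which we use in the following form.

**(P)** $D$ is positive semidefinite, and $\ker(D+D^T)\subset\ker(PB-C^T)$ for some symmetric positive definite $P$.

Le [15, Theorem 2] proves uniqueness under hypotheses that include (P), when $h$ takes values in $\operatorname{rge}(D+D^T)$. In [15, Section 4], a system with moving set $K+a(t)$ and an inexact matrix $\bar C$ is rewritten as $(\mathcal S)$ with $h(t,x)=a(t)-(\bar C-C)x$. Uniqueness is obtained there for the special error $\bar C-C=\varepsilon(D+D^T)$. When $D=0$, this allows no error at all. So we ask: *for which cones $K$ does uniqueness survive small errors in $C$, and when it does not, which matrices still give uniqueness?*

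The closest earlier work is that of Stewart [18]. For $D=0$, he asks which matrices $CB$ give unique solutions, and he describes them in dimension two. There, the matrices that work for all cones form a strictly larger class than the symmetric positive definite ones. Counterexamples on the orthant are due to Mandelbaum (see [3]) and to Bernard and El Kharroubi [5], and critical cases are studied in [4]. Those matrices cannot be close to the identity, because normal reflection on a polyhedron is Lipschitz in the uniform norm [10, 13]. Related examples of non-uniqueness are known for quasi-static contact with small friction [1] and for quasivariational inequalities [7].

We show that curved cones, such as the second-order and semidefinite cones, behave differently from planar cones and polyhedra.

- On a product of curved cones with zero feedthrough, uniqueness of state and multiplier for all Lipschitz data is equivalent to (P) with $B$ injective, up to one positive scale factor per cone. A further factor with positive definite feedthrough is allowed (Theorem 1).
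- When this condition fails and the relevant part of $CB$ is invertible, uniqueness fails for *every* drift, except in a block triangular case (Theorem 2).
- On one second-order cone, (P) remains necessary for a positive semidefinite $D$, provided that $\ker D=\ker(D+D^T)$ has dimension at least three and $CB$ is positive definite on it (Theorem 3).
- On a polyhedron, with any triple satisfying (P), the state remains unique under all small errors (Theorem 4).

To our knowledge, no exact uniqueness criterion was known for these curved cones. Our counterexamples leave the vertex in infinitely many steps, as in [3, 5], and we use products of oblique projections and adapted norms, as in [10, 14]. The main new step is Lemma 7, which shows that on curved cones the existence of an adapted norm forces symmetry. It is in the spirit of the Blaschke–Kakutani characterization of ellipsoids [11].

Section 2 collects notation and known facts. Section 3 contains the uniqueness criteria. Section 4 proves the dichotomy for errors in data and gives an explicit example. Section 5 concludes.

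## 2 Notation and mathematical background

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\mathbb B$ for the Euclidean scalar product, norm and closed unit ball. The orthogonal projector onto a subspace $V$ is $\mathrm{pr}_V$, and the *compression* of a matrix $X$ to $V$ is $\mathrm{pr}_VX|_V$. Positive definite matrices are not assumed symmetric. The letters $c,c'$ denote positive constants that may change from line to line.

For a closed convex cone $K$, let $K^*=\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in K\}$. Then

$$
\lambda\in-N_{K+a}(y)\iff y-a\in K,\quad\lambda\in K^*,\quad\langle\lambda,y-a\rangle=0. \tag{1}
$$

A *drift* is a globally Lipschitz map $f:[0,\infty)\times\mathbb R^n\to\mathbb R^n$. A *solution* on $[0,T]$ is a pair $(x,\lambda)$, with $x$ absolutely continuous and $\lambda$ integrable, that satisfies $(\mathcal S)$ almost everywhere.

**Definition 1.** *Uniqueness holds for the drift $f$* if, for all $T>0$, all $x_0$ and all Lipschitz $a:[0,T]\to\mathbb R^m$, system $(\mathcal S)$ with $h(t,x)=a(t)$ has at most one solution.

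We shall construct drifts as follows. If $x^1,x^2,g$ are Lipschitz curves with $\|g\|\le L\|x^1-x^2\|$, put

$$
f(t,x)=\operatorname{proj}\big(g(t);\,L\|x-x^2(t)\|\,\mathbb B\big). \tag{2}
$$

This map is Lipschitz, $f(t,x^1(t))=g(t)$ and $f(t,x^2(t))=0$.

The first lemma is standard; compare [9, 15].

**Lemma 1.** *Let $D$ be positive semidefinite and $Z=\ker(D+D^T)$. The compression $H$ of $CB$ to $Z$ is symmetric positive definite if and only if (P) holds and $B$ is injective on $Z$. In that case uniqueness holds for every drift and every closed convex $K$.*

*Proof.* Put $B_Z=B|_Z$ and $C_Z=\mathrm{pr}_ZC$. Condition (P) says that $PB_Z=C_Z^T$, which gives $H=B_Z^TPB_Z$. Conversely, if $H$ is symmetric positive definite, take $P=C_Z^TH^{-1}C_Z+\mathrm{pr}_{(BZ)^\perp}$.

Let $(\delta,\ell)$ be the difference of two solutions and $\ell'=\mathrm{pr}_{Z^\perp}\ell$. Monotonicity gives $\langle\ell,C\delta\rangle\le-c'\|\ell'\|^2$. Hence

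$$
\tfrac{d}{dt}\langle P\delta,\delta\rangle\le c\|\delta\|^2+c\|\ell'\|\|\delta\|-2c'\|\ell'\|^2\le c\|\delta\|^2 .
$$

So $\delta=0$. Then $\ell'=0$ and $B\ell=0$, so $\ell=0$. ∎

**Lemma 2** (Barabanov [2]; see [20]). *Let $\mathcal T$ be a compact set of linear maps of a finite-dimensional space with no common invariant subspace other than $\{0\}$ and the whole space. Then there are a norm $\phi$ and a number $\rho\ge0$ such that $\max_{\Theta\in\mathcal T}\phi(\Theta z)=\rho\,\phi(z)$ for all $z$.*

**Lemma 3** (Alexandrov; see [17, Theorem 13.51]). *Let $\phi$ be a finite convex function on a Euclidean space. At almost every $z$ it is differentiable, and there is a symmetric matrix $H$ such that $\nabla\phi(z')=\nabla\phi(z)+H(z'-z)+o(\|z'-z\|)$ as $z'\to z$ through points of differentiability.*

**Lemma 4** (Rockafellar [16]). *Call a nonzero vector of a subspace $\mathcal L\subset\mathbb R^d$ elementary if its support is minimal among such vectors. There are finitely many elementary vectors up to scalar multiples. Every $v\in\mathcal L$ is a sum of at most $d$ elementary vectors whose nonzero coordinates have the same strict signs as the corresponding coordinates of $v$.*

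## 3 Main results

**Definition 2.** Let $K\subset\mathbb R^m$ be a closed convex cone with nonempty interior. A *curved patch* is a nonempty, connected, relatively open subset $\Sigma\subset\partial K$ that is a real-analytic hypersurface and whose inner unit normal $\nu$ is not constant. Put $V(\Sigma)=\operatorname{span}\nu(\Sigma)$. The cone is *curved* if $V(\Sigma)=\mathbb R^m$ for some curved patch.

By analyticity, every nonempty connected open part of a curved patch is a curved patch with the same space $V(\Sigma)$.

The second-order cone $\{(u,s)\in\mathbb R^{m-1}\times\mathbb R:\|u\|\le s\}$ is curved for $m\ge3$. So is the cone of symmetric positive semidefinite matrices of order at least two: the matrices of corank one form a patch with normals $uu^T$, $\|u\|=1$. The three-dimensional exponential and power cones are further examples.

**Lemma 5.** *Let $\Sigma$ be a curved patch and $V=V(\Sigma)$. Then $\dim V\ge3$. Moreover, there is a nonempty open cone $U\subset V\setminus\{0\}$ such that, for each $w\in U$, the normals of $\Sigma$ orthogonal to $w$ span $V\cap w^\perp$.*

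*Proof.* If $\dim V\le2$, then $\nu(\Sigma)$ contains an arc of a great circle. Some $\nu(p)$ is then a positive combination of two other normals. These lie in $K^*$, so both are orthogonal to $p$. This contradicts the smoothness of $\partial K$ at $p$.

Say that $w\in V$ *crosses* at $p\in\Sigma$ if $\langle w,\nu(\cdot)\rangle$ vanishes at $p$ with nonzero differential. Let $k\ge0$ be the largest integer such that some $w\ne0$ crosses at points $p_1,\dots,p_k$ with independent normals. Crossings persist under small changes of $w$, so it suffices to show that $k=\dim V-1$.

Otherwise $W=V\cap\{\nu(p_1),\dots,\nu(p_k)\}^\perp$ has dimension at least two, and the values of $\pi=\mathrm{pr}_W\nu$ span $W$. By analyticity, the direction of $\pi$ is not locally constant. Hence there is $p$ with $\pi(p)\ne0$ and $\operatorname{rge}d\pi(p)\not\subset\mathbb R\pi(p)$, and so some $w'\in W$ crosses at $p$. For small $\varepsilon\ne0$, the vector $w'+\varepsilon w$ crosses at $p_1,\dots,p_k$ and at a point near $p$. This contradicts the maximality of $k$. ∎

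Lemmas 6–9 use the following setting.

**Assumption 1.** $K$ is a closed convex cone with nonempty interior. It has curved patches $\Sigma_1,\dots,\Sigma_r$ whose spaces $V_i=V(\Sigma_i)$ are mutually orthogonal and contained in $\ker D$. The compression $M$ of $CB$ to $V=V_1\oplus\dots\oplus V_r$ is invertible.

In particular, $B$ is injective on $V$. Write $M_{ij}=\mathrm{pr}_{V_i}CB|_{V_j}$. We call $M$ *scalable* if $(\alpha_iM_{ij})_{i,j}$ is symmetric positive definite for some $\alpha_1,\dots,\alpha_r>0$. The *graph* of $M$ has an edge $i\to j$ when $M_{ij}\ne0$.

Shrink each patch so that it is relatively compact in the original one, and let $\mathcal N\subset K^*$ be the closure of the set of all their unit normals. Along these patches $K$ has interior tangent balls of a uniform radius. Since $K$ is a cone, there is a bounded family of points $p_\nu\in K$, $\nu\in\mathcal N$, with $\langle\nu,p_\nu\rangle=0$ and $p_\nu+\nu+\mathbb B\subset K$. Therefore, for $R>0$,

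$$
\|w\|^2\le2R\langle\nu,w\rangle\quad\Longrightarrow\quad Rp_\nu+w\in K. \tag{3}
$$

A segment in $V$ from $z$ to $z+\sigma\nu$, with $\nu\in\mathcal N$ and $\sigma\ne0$, is an *$\varepsilon$-push* if every point $\zeta$ of the segment satisfies

$$
-\operatorname{sgn}(\sigma)\,\langle\nu,M\zeta\rangle\ge\varepsilon\|\zeta\|>0 .
$$

A push describes how the difference of two solutions changes while one of them is held on the boundary.

**Lemma 6.** *Let Assumption 1 hold. Let $z_k\in V\setminus\{0\}$, $k\ge1$, tend to zero faster than every power of $1/k$. Call the segment from $z_{k+1}$ to $z_k$ step $k$.*

*(a) Suppose that all steps are $\varepsilon$-pushes for one $\varepsilon>0$, and that $c^{-1}\rho^{-k}\le\|\zeta\|\le c\rho^{-k}$ on step $k$ for some $\rho>1$. Then, for every drift $f$ and every $x_0$, there are $T>0$ and a Lipschitz translation $a$ admitting two solutions with different states. If $f$ is $C^\infty$, so is $a$.*

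*(b) Suppose that the steps are of two kinds: $\varepsilon_k$-pushes, with $1/\varepsilon_k$ bounded by a polynomial in $k$, and free steps, over which $d_k=\|z_k-z_{k+1}\|/\|z_k\|$ is summable. Then some drift and some Lipschitz translation admit two solutions with the same initial point and different states.*

*Proof.* Fill an interval $(0,T_0]$ with consecutive intervals $\dots,I_3,J_2,I_2,J_1,I_1$. Each $J_k$ has length $k^{-2}$. The length of $I_k$ is $k^{-2}$ for a push and $k^{-2}+d_k$ for a free step.

Fix an increasing $C^\infty$ map of $[0,1]$ onto itself that is flat at both ends. Using this profile, let $z(t)$ run through step $k$ on $I_k$. Let $z$ be constant on each $J_k$, and put $z(0)=0$.

On a push with $\sigma_k>0$, put $(\lambda^1,\lambda^2)=(\dot z,0)$. On a push with $\sigma_k<0$, put $(\lambda^1,\lambda^2)=(0,-\dot z)$. Elsewhere put $\lambda^1=\lambda^2=0$. Both multipliers take values in $K^*\cap\ker D$. By the decay of $z_k$, the functions $z,\lambda^1,\lambda^2$ are $C^\infty$ on $[0,T_0]$.

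*The states.* In case (a), solve $\dot x^i=f(t,x^i)+B\lambda^i$ with $x^i(0)=x_0$, and put $\delta=x^1-x^2$. Gronwall's inequality gives

$$
\|\delta(t)-Bz(t)\|\le ct\sup_{s\le t}\|z(s)\|\le c't\|z(t)\| .
$$

In case (b), put $x^2=B\int_0^t\lambda^2$, $\delta=Bz$ and $x^1=x^2+\delta$. The smooth function $g=B(\dot z-\lambda^1+\lambda^2)$ vanishes outside the free steps. By the choice of their durations, $\|g\|\le L\|\delta\|$ for small $t$ and some $L$. With the drift (2), we again have $\dot x^i=f(t,x^i)+B\lambda^i$.

In both cases, on a short interval $(0,T]$ we have $\delta\ne0$ and $\|C\delta\|\le c\|z\|$. If step $k$ is a push along $\nu_k$, we also have

$$
-\operatorname{sgn}(\sigma_k)\langle\nu_k,C\delta\rangle\ge\tfrac12\varepsilon_k\|z\|\quad\text{on }\hat I_k=J_k\cup I_k\cup J_{k-1},
$$

where $\varepsilon_k=\varepsilon$ in case (a).

*The translation.* Choose $e$ with $e+\mathbb B\subset K$, and put $\varepsilon_k=1$ for free steps. Let $R_k=c\,\varepsilon_k^{-1}\max(\|z_k\|,\|z_{k+1}\|)$ with $c$ large, and define

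$$
q_k=\begin{cases}
R_kp_{\nu_k}-C\delta&\text{for a push with }\sigma_k>0,\\
R_kp_{\nu_k}&\text{for a push with }\sigma_k<0,\\
R_ke&\text{for a free step.}
\end{cases}
$$

By (3), both $q_k$ and $q_k+C\delta$ lie in $K$ on $\hat I_k$. Put $q=q_k$ on $I_k$. On $J_k$, pass from $q_{k+1}$ to $q_k$ by convex combinations with the fixed profile. Then $q$ and $q+C\delta$ lie in $K$ throughout, and

$$
\langle\lambda^2,q\rangle=\langle\lambda^1,q+C\delta\rangle=0 .
$$

By (1), both pairs $(x^i,\lambda^i)$ are solutions for $a=Cx^2-q$.

On $I_k\cup J_k$ we have $\|\dot q\|\le\|C\dot\delta\|+ck^2(R_k+R_{k+1})$. So $q$, extended by $q(0)=0$, is Lipschitz, and so is $a$.

Finally, let $f$ be smooth in case (a). Since $t$ is comparable to $1/k$ on $\hat I_k$, the smooth function $\delta$ is flat at $0$. Hence all derivatives of $q$ tend to zero at $0$, and $a$ is smooth. ∎

Put $\theta=1/(2\|M\|)$. For $\nu\in\mathcal N$ and $z\in V$, define

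$$
\Theta_\nu z=z-\theta\langle\nu,Mz\rangle\nu,\qquad
\Pi_\nu z=z-\frac{\langle\nu,Mz\rangle}{\langle\nu,M\nu\rangle}\,\nu .
$$

The projection $\Pi_\nu$ is used only when $\langle\nu,M\nu\rangle>0$.

**Lemma 7.** *Let Assumption 1 hold. If a norm $\phi$ on $V$ satisfies $\phi(\Theta_\nu z)\le\phi(z)$ for all $\nu\in\mathcal N$ and $z\in V$, then $M$ is scalable.*

*Proof.* *Step 1: the gradient of $\phi$.* We have

$$
\Theta_\nu^kz=z-\theta\sum_{l<k}\big(1-\theta\langle\nu,M\nu\rangle\big)^l\langle\nu,Mz\rangle\nu .
$$

These powers are bounded and $M^T\nu\ne0$. Hence $\langle\nu,M\nu\rangle>0$ and $\Theta_\nu^k\to\Pi_\nu$, so $\Pi_\nu$ does not increase $\phi$. If $\langle\nu,Mz\rangle=0$, then $\Pi_\nu(z+s\nu)=z$, and therefore $\phi(z+s\nu)\ge\phi(z)$ for all real $s$.

Write $w=Mz$ and $w_i=\mathrm{pr}_{V_i}w$. Take $U_i\subset V_i$ from Lemma 5, and consider the nonempty open set

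$$
\Omega=\{z\in V:w_i\in U_i\text{ for all }i\}.
$$

If $\phi$ is differentiable at $z\in\Omega$, its gradient is orthogonal to every $V_i\cap w_i^\perp$. Thus there are numbers $\alpha_i(z)$ with

$$
\mathrm{pr}_{V_i}\nabla\phi(z)=\alpha_i(z)\,w_i . \tag{4}
$$

For $\nu\in\mathcal N\cap V_i$, convexity gives $0\ge\phi(\Theta_\nu z)-\phi(z)\ge-\theta\alpha_i(z)\langle\nu,w_i\rangle^2$. Hence $\alpha_i(z)\ge0$.

*Step 2: symmetry.* Let $z\in\Omega$ and $H$ be as in Lemma 3, and let $u\in V_i\cap w_i^\perp$. At nearby points $z'$ of differentiability, (4) gives

$$
\langle u,\nabla\phi(z')\rangle=\alpha_i(z')\langle u,M(z'-z)\rangle,
$$

and $\alpha_i(z')\to\alpha_i(z)$ as $z'\to z$. Such points are dense, so $\langle u,Hv\rangle=\alpha_i(z)\langle u,Mv\rangle$ for all $v\in V$.

The map $E_i=\|w_i\|^2I-w_iw_i^T$ on $V_i$ has range $V_i\cap w_i^\perp$. The symmetry of $H$ therefore yields

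$$
E_i\big(\alpha_i(z)M_{ij}-\alpha_j(z)M_{ji}^T\big)E_j=0 .
$$

The matrix in parentheses lies in a fixed space $\mathcal X_{ij}$. This is the span of $M_{ij}$ and $M_{ji}^T$ if $i\ne j$, and the span of $M_{ii}-M_{ii}^T$ if $i=j$.

We claim that $X\mapsto E_iXE_j$ is injective on $\mathcal X_{ij}$ for almost every $w$. It depends polynomially on $w$, so one such $w$ is enough. A $d$-dimensional space of matrices is separated by $d$ functionals $X\mapsto\langle u,Xv\rangle$. For $i\ne j$, these involve at most two vectors of $V_i$ and two of $V_j$. For $i=j$, they involve at most two vectors in all. Since $\dim V_i,\dim V_j\ge3$, we can choose nonzero $w_i,w_j$ orthogonal to these vectors. This proves the claim. Consequently, for almost every $z\in\Omega$,

$$
\alpha_i(z)M_{ij}=\alpha_j(z)M_{ji}^T\quad\text{for all }i,j. \tag{5}
$$

*Step 3: positive weights.* Let $I$ be the set of indices $i$ with $\alpha_i=0$ almost everywhere in $\Omega$. Suppose that $I\ne\emptyset$, and put $V_I=\bigoplus_{i\in I}V_i$. By (5), $M_{ji}=0$ for $i\in I$ and $j\notin I$, so $MV_I=V_I$.

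By (4), the Lipschitz function $\phi$ is constant on every segment in $\Omega$ parallel to $V_I$. Take $z\in\Omega$ and $u\in V_I$ with $Mu=\mathrm{pr}_{V_I}Mz\ne0$. The ray $z+\mathbb R_+u$ lies in $\Omega$, because the $U_i$ are cones. A norm cannot be constant on a ray, so $I=\emptyset$.

Adding (5) at $r$ suitable points, we obtain constants $\alpha_i>0$ for which $(\alpha_iM_{ij})$ is symmetric.

*Step 4: definiteness.* Let $Q$ be the quadratic form of this symmetric matrix. For $\nu\in\mathcal N\cap V_i$,

$$
Q(\Theta_\nu z)\le Q(z)-\alpha_i\theta\langle\nu,Mz\rangle^2 .
$$

Since $\mathcal N$ spans $V$, it follows that $\min_\nu Q(\Theta_\nu z)\le Q(z)-c\|z\|^2$. If $Q(z)<0$ for some $z$, repeated minimization gives an orbit on which $Q\to-\infty$. But all orbits are bounded. So $Q\ge0$, and $Q$ is definite because $M$ is invertible. ∎

**Lemma 8.** *Let Assumption 1 hold. If the graph of $M$ is strongly connected (as it is when $r=1$) and $M$ is not scalable, then the conclusion of Lemma 6(a) holds.*

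*Proof.* Let $W$ be invariant under all $\Theta_\nu$. Each $\nu\in\mathcal N$ either lies in $W$ or is orthogonal to $MW$. If one normal of $\Sigma_i$ is outside $W$, so are the nearby normals, and these span $V_i$. Hence, for each $i$, either $V_i\subset W$ or $V_i\perp MW$.

Let $J=\{j:V_j\subset W\}$. Then $M_{ij}=0$ for $i\notin J$ and $j\in J$. By strong connectivity, $J$ is empty or contains all indices. So $W=\{0\}$ or $W=V$.

Lemma 2 now provides $\phi$ and $\rho$, and Lemma 7 shows that $\rho>1$. Take longer and longer orbits on which $\phi$ grows by the factor $\rho$ at each step, and normalize their last points. A diagonal extraction gives sequences with

$$
z_k=\Theta_{\nu_k}z_{k+1},\qquad\phi(z_k)=\rho^{-k}\qquad(k\ge1).
$$

Since $\phi(z_k-z_{k+1})\ge(\rho-1)\rho^{-k-1}$, we have $|\langle\nu_k,Mz_{k+1}\rangle|\ge c\rho^{-k}$. By the choice of $\theta$, the quantity $\langle\nu_k,M\zeta\rangle$ keeps its sign and at least half of its size along step $k$. Thus the hypotheses of Lemma 6(a) hold. ∎

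**Lemma 9.** *Let Assumption 1 hold with $r=2$. Suppose that $M_{11}$ and $M_{22}$ are symmetric positive definite, $M_{21}=0$ and $M_{12}\ne0$. Then the conclusion of Lemma 6(b) holds.*

*Proof.* *Step 1: for every $N\ge1$, some product of at most $cN^3$ projections $\Pi_\nu$ has norm at least $N$.*

In this step, $V_i$ carries the scalar product $(u,v)_i=\langle u,M_{ii}v\rangle$, and $*$ denotes the corresponding adjoint. Put $F=M_{11}^{-1}M_{12}$. For $z=u+v\in V_1\oplus V_2$, use the coordinates $(\xi,v)$, where $\xi=u+Fv$.

If $\nu\in V_1$, then $\Pi_\nu$ fixes $v$ and projects $\xi$ orthogonally onto $\nu^\perp$. If $\nu\in V_2$, it projects $v$ orthogonally onto $\nu^\perp$ and adds to $\xi$ the image under $F$ of the increment of $v$.

Choose smooth curves $\nu_i(s)$ of normals of $\Sigma_i$, rescaled to unit length for $(\cdot,\cdot)_i$, such that

$$
b_i:=\nu_i'(0)\ne0,\qquad(\nu_1(0),F\nu_2(0))_1\ne0 .
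$$

This is possible because the normals span $V_i$ and the differential of the normal map is nonzero on a dense set. Let $\pi_i(s)$ be the orthogonal projector onto $\nu_i(s)^\perp$, and write $\pi_i=\pi_i(0)$. As in [12], define the parallel transport $S_i(s)$ by

$$
S_i'(s)b=-(\nu_i'(s),S_i(s)b)_i\,\nu_i(s),\qquad S_i(0)=\pi_i .
$$

Then $S_i(s)b$ is orthogonal to $\nu_i(s)$ and has constant length. So $S_i^*S_i=\pi_i$ and $S_i\pi_i=S_i$. Also $\pi_i(s+\tau)S_i(s)=S_i(s+\tau)+O(\tau^2)$. Hence

$$
\pi_i(s)\,\pi_i(s-s/k)\cdots\pi_i(0)=S_i(s)+O(1/k),
$$

and the reversed product is $S_i(s)^*+O(1/k)$.

Since $S_i(s)b_i-b_i=-s(b_i,b_i)_i\,\nu_i(0)+O(s^2)$, we can fix a small $s>0$ such that $S_i=S_i(s)$ satisfy

$$
\big(F(S_2b_2-b_2),\,b_1-S_1b_1\big)_1\ne0 . \tag{6}
$$

Apply in turn the four products of projections $\Pi_\nu$ that approximate $S_2$, $S_1$, $S_2^*$ and $S_1^*$. The result $Y_k$ has $4(k+1)$ factors, and $Y_k=Y+O(1/k)$, where

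$$
Y(\xi,v)=(\pi_1\xi+\Gamma v,\ \pi_2v),\qquad\Gamma=\pi_1F(S_2-I)+S_1^*F(\pi_2-S_2).
$$

We have $\pi_1\Gamma=\Gamma$ and $\pi_2b_2=b_2$, and $(\Gamma b_2,b_1)_1$ is the number in (6). Thus $Y^j(0,b_2)=(j\Gamma b_2,b_2)$ with $\Gamma b_2\ne0$, and $c^{-1}j\le\|Y^j\|\le cj$ for $j\ge1$.

The identity $Y_k^j-Y^j=\sum_{l<j}Y_k^l(Y_k-Y)Y^{j-1-l}$ gives

$$
\|Y^j\|\le(1+cj^2/k)\max_{l\le j}\|Y_k^l\| .
$$

Taking $k=j^2$ and $j$ proportional to $N$ proves Step 1.

*Step 2: an infinite chain.* For $j\ge2$, choose a product $X_j$ of at most $cj^6$ projections and a unit vector $e_j$ with $\|X_je_j\|\ge2j^2$. For any $z\ne0$, one of the vectors $z\pm j^{-2}\|z\|e_j$ is sent by $X_j$ to a vector of norm at least $2\|z\|$.

Define *stage $j$* as follows. Move from $z$ to that perturbed vector by a free step. Then apply the factors of $X_j$ one at a time, until the norm first reaches $2\|z\|$. All vectors in the stage have norm at most $c\|z\|$.

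Run the stages $J,J-1,\dots,2$, normalize the last vector, and let $J\to\infty$. A diagonal extraction gives a chain that is infinite backwards and whose vectors in stage $j$ are $O(2^{-j})$. None of them vanishes, because the last has norm one and each step multiplies the norm by at most a constant.

Finally, split each projection $z\mapsto z'=\Pi_\nu z$ of stage $j$. Write $z=z'+\sigma\nu$. If $|\sigma|\le j^{-8}\|z'\|$, regard it as a free step. Otherwise, first move to $z'+\operatorname{sgn}(\sigma)j^{-8}\|z'\|\nu$. This is a $cj^{-8}$-push, because $\langle\nu,Mz'\rangle=0$. Then reach $z'$ by a free step.

The relative sizes of the free steps in stage $j$ add up to $O(j^{-2})$. When the steps are numbered backwards, those of stage $j$ have indices $j-1\le k\le cj^7$. Lemma 6(b) therefore applies. ∎

We can now state the classification.

**Assumption 2.** $K=K_0\times K_1\times\dots\times K_r$, where $K_1,\dots,K_r$ are curved cones and $K_0$ is a closed convex cone with nonempty interior. Accordingly, $D=\operatorname{diag}(D_0,0,\dots,0)$ with $D_0$ positive definite. The factor $K_0$ may be absent, in which case $D=0$.

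Let $M=(M_{ij})_{1\le i,j\le r}$ be the compression of $CB$ to $\ker D$. Multiplying a spanning patch of $K_i$ by the interiors of the other factors gives a curved patch of $K$, whose space $V_i$ is the $i$-th coordinate block. A *class* is a strongly connected component $I$ of the graph of $M$, and $M_I=(M_{ij})_{i,j\in I}$.

**Theorem 1** (Necessity of passivity). *Under Assumption 2, the following are equivalent.*

*(a) Uniqueness holds for every drift.*

*(b) $M$ is scalable.*

*(c) $B$ is injective on $\ker D$, and $(B,\Lambda C,D)$ satisfies (P) for some $\Lambda=\operatorname{diag}(I,\alpha_1I,\dots,\alpha_rI)$ with all $\alpha_i>0$.*

*Proof.* Lemma 1 gives (b)⇔(c). Relation (1) splits over the factors, and $\Lambda D=D$. So a solution for $(B,C,D)$ and $a$ is also a solution for $(B,\Lambda C,D)$ and $\Lambda a$. Lemma 1 then gives (c)⇒(a).

Assume (a), and suppose first that $Mv=0$ with $v\ne0$. The normals span $\ker D$, so $v=\lambda^1-\lambda^2$ with $\lambda^i\in K^*\cap\ker D$. Take

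$$
f=0,\qquad x^i(t)=tB\lambda^i,\qquad a=Cx^2-(e_0,0,\dots,0),
$$

where $e_0\in\operatorname{int}K_0$ is omitted if $K_0$ is absent. By (1), these are two different solutions on a short interval. Hence $M$ is invertible.

In a suitable order of the classes, $M$ is block triangular, so each $M_I$ is invertible. Lemma 8, applied to the patches of one class, shows that each $M_I$ is scalable. In particular, each $M_{ii}$ is symmetric positive definite.

If $M_{ij}\ne0$ for $i,j$ in different classes, then $M_{ji}=0$. Lemma 9, applied to these two patches, contradicts (a). So $M$ is the direct sum of the $M_I$, and (b) follows. ∎

**Theorem 2** (The role of the drift). *Let Assumption 2 hold, and let $M$ be invertible.*

*(a) If $M_I$ is not scalable for some class $I$, then for every drift $f$ and every $x_0$ there is a Lipschitz translation admitting two solutions with different states on some interval $[0,T]$. If $f$ is $C^\infty$, the translation can be taken $C^\infty$.*

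*(b) If every $M_I$ is scalable and $D=0$, then uniqueness holds for every drift that does not depend on $x$.*

*Proof.* Part (a) is Lemma 8 for the class $I$.

For (b), put $z=\int_0^t(\lambda^1-\lambda^2)$, so that $y^1-y^2=Mz$. Order the classes so that the rows of each class involve only that class and earlier ones. Suppose that $z$ vanishes on the classes before $I$, and let $Q_I$ be the positive definite form obtained by scaling $M_I$. Monotonicity on each factor gives $\frac{d}{dt}Q_I(z_I)\le0$, so $z_I=0$. Induction completes the proof. ∎

**Remark 1.** For one curved cone and $D=0$, uniqueness holds for every drift exactly when $CB$ is symmetric positive definite. The proofs show that it is enough to test $f=0$. In particular, for $m\ge3$ the matrices that give uniqueness on all closed convex cones are exactly the symmetric positive definite ones, in contrast with the planar result of [18].

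We next allow a singular feedthrough inside a single cone.

**Theorem 3** (Second-order cone with feedthrough). *Let $K$ be the second-order cone of $\mathbb R^m$. Let $D$ be positive semidefinite, with $Z=\ker(D+D^T)=\ker D$ and $\dim Z\ge3$. Suppose that the compression $M$ of $CB$ to $Z$ is positive definite. Then uniqueness holds for every drift if and only if (P) holds.*

*Proof.* By Lemma 1, it suffices to construct two solutions when $M\ne M^T$. By Theorem 1, we may assume $Z\ne\mathbb R^m$.

Some normal of $K$ then lies outside $Z$, and $\mathrm{pr}_Z:\partial K\setminus\{0\}\to Z$ is a submersion at the corresponding point. So it has a smooth right inverse $\psi$ on a nonempty open set $O\subset Z\setminus\{0\}$.

On $M^{-1}O$, consider the one-forms

$$
\gamma=\langle Mz,dz\rangle,\qquad\beta=\gamma/\langle z,Mz\rangle .
$$

If $\beta$ were closed, then $\gamma\wedge d\gamma=0$. But $d\gamma$ is a nonzero constant two-form, the values of $\gamma$ span the dual of $Z$, and $\dim Z\ge3$. So $\beta$ is not closed. Hence there is a smooth $1$-periodic curve $\zeta$ in $M^{-1}O$ with $\bar\beta=\oint_\zeta\beta\ne0$.

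Choose a positive periodic function $r$ with $r'/r+\beta(\zeta')=\bar\beta$. With $s=-(3/\bar\beta)\log t$, put

$$
z(t)=t^2r(s)\zeta(s),\qquad Y(t)=t^2r(s)\psi(M\zeta(s))\in\partial K .
$$

Then $\mathrm{pr}_ZY=Mz$ and $\langle\dot z,Mz\rangle=-t^3r^2\langle\zeta,M\zeta\rangle$.

Since $Y-CBz\in Z^\perp=\operatorname{rge}D$, there is a Lipschitz function $w=O(t^2)$ with $Dw=Y-CBz$. Put $v=\dot z+w$. Then $Y=CBz+Dv$ and $\|v\|\le c't$, and $\langle v,Y\rangle\le-ct^3$ for small $t$.

The vector $Y$ is a positive multiple of $(u,1)$, where the unit vector $u$ is a smooth periodic function of $s$. Thus $\langle v,(u,1)\rangle\le-ct$. Put

$$
\lambda^1=\mu t(-u,1),\qquad\lambda^2=\lambda^1-v .
$$

Writing $v=(v',v_0)$, we have

$$
(\mu t-v_0)^2-\|\mu tu+v'\|^2\ge-2\mu t\langle v,(u,1)\rangle-\|v\|^2\ge0
$$

for a large constant $\mu$. So $\lambda^1,\lambda^2\in K=K^*$. Both are Lipschitz, and $\langle\lambda^1,Y\rangle=0$.

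Set $x^2=B\int_0^t\lambda^2$, $x^1=x^2+Bz$ and $a=Cx^2+D\lambda^2$. Use the drift (2) with $g=-Bw$, which satisfies $\|g\|\le L\|Bz\|$ for some $L$. Then $y^2-a=0$ and $y^1-a=Y$, so both pairs are solutions. ∎

For polyhedra the situation is the opposite: the range condition on $h$ in [15, Theorem 2] can be relaxed to a smallness condition. For $D=0$ this is a consequence of the Lipschitz continuity of the polyhedral play operator. The function $W$ below comes from the classical proof of that fact; see [13]. Lemma 4 allows us to use it with feedthrough.

**Theorem 4** (Polyhedra). *Let $K$ be a nonempty convex polyhedron, let (P) hold, and put $Z=\ker(D+D^T)$. There is $\varepsilon>0$, depending only on $B,C,D$ and $K$, with the following property. If $f$ and $h$ are Lipschitz and $\mathrm{pr}_Zh$ is $\varepsilon$-Lipschitz in $x$, then any two solutions of $(\mathcal S)$ on $[0,T]$, with arbitrary initial points, satisfy*

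$$
\max_{[0,T]}\|x^1-x^2\|\le c\,\|x^1(0)-x^2(0)\|,
$$

*where $c$ does not depend on the solutions.*

*Proof.* After a linear change of state, $P=I$. Write $K=\{y:Gy\ge b\}$. Then $\lambda^i=G^T\mu^i$, with $0\le\mu^i\perp w^i=G(y^i-h(t,x^i))-b\ge0$.

Let $\Delta$ denote differences between the two solutions. Put $\delta=\Delta x$, $e=C\delta-\Delta h$ and $H=GDG^T$. Then $\Delta w_l\,\Delta\mu_l\le0$ for every $l$, and $(\Delta w,\Delta\mu,e)$ lies in the subspace

$$
\mathcal L=\{(w,\mu,\xi):w=G\xi+H\mu\}.
$$

Decompose this vector by Lemma 4. A summand $(w,\mu,\xi)$ with $\xi\ne0$ satisfies $\|\mu\|\le c\|\xi\|\le c\|e\|$, because there are finitely many elementary directions.

For a summand with $\xi=0$, the signs give $\langle\mu,H\mu\rangle=\langle\mu,w\rangle\le0$. Hence $\ell=G^T\mu$ lies in $Z$. It follows that $B\ell=C^T\ell$ and $H^T\mu=-w$, and so

$$
\langle\ell,e\rangle=\langle\mu,\Delta w\rangle+\langle w,\Delta\mu\rangle\le0 .
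$$

Thus $\langle B\ell,\delta\rangle\le\varepsilon\|\ell\|\|\delta\|$.

Consequently there are a finite set $\mathcal U$ of unit vectors and a constant $c_0$, both independent of $f$ and $h$, such that for almost every $t$

$$
\dot\delta=g-\sum_{u\in\mathcal U}\sigma_uu,\qquad\|g\|\le c_1\|\delta\|,\qquad\sigma_u\ge0,
$$

and $\langle u,\delta\rangle\ge-c_0\varepsilon\|\delta\|$ whenever $\sigma_u>0$. The constant $c_1$ may depend on the Lipschitz constants of $f$ and $h$.

Let $E$ range over the spans of subsets of $\mathcal U$, and put $Q_E=\mathrm{pr}_{E^\perp}$. Choose $\kappa>0$ with $\|Q_Eu\|\ge\kappa$ for all $u\in\mathcal U\setminus E$. Define $\beta_0=0$ and $\kappa\sqrt{\beta_{k+1}-\beta_k}=2+\sqrt{\beta_k}$. On an interval $[s,s+\tau]$, put $R=\max\|\delta\|$, $\eta=c_0\varepsilon R$ and

$$
W(t)=\max_E\big\{\|Q_E\delta(t)\|^2+\beta_{\dim E}\,\eta^2\big\}.
$$

Let $E$ be a maximizer, let $k=\dim E$, and suppose $\sigma_u>0$. Comparison with $\{0\}$ gives $\|\delta-Q_E\delta\|\le\sqrt{\beta_k}\,\eta$. Hence

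$$
\langle u,Q_E\delta\rangle\ge-(1+\sqrt{\beta_k})\eta .
$$

If $u\notin E$, comparison with $E+\mathbb Ru$ gives $|\langle u,Q_E\delta\rangle|\ge(2+\sqrt{\beta_k})\eta$. If $u\in E$, this scalar product is zero. In both cases $\langle u,Q_E\delta\rangle\ge0$.

Therefore $\dot W=2\langle Q_E\delta,\dot\delta\rangle\le2c_1R^2$ almost everywhere, and

$$
R^2\le\|\delta(s)\|^2+\beta_nc_0^2\varepsilon^2R^2+2c_1\tau R^2 .
$$

Choose $\varepsilon$ with $\beta_nc_0^2\varepsilon^2\le1/4$, and $\tau$ with $c_1\tau\le1/4$. Then $R\le2\|\delta(s)\|$, and iteration over $[0,T]$ finishes the proof. ∎

## 4 Application to time-varying Lur'e systems with errors in data

We return to the situation of [15, Section 4]. The nominal triple $(B,C,D)$ satisfies (P), but the system runs with inexact matrices $\bar A$ and $\bar C$:

$$
(\bar{\mathcal S})\qquad\dot x=\bar Ax+B\lambda,\qquad\lambda\in-N_{K+a(t)}(\bar Cx+D\lambda),\qquad x(0)=x_0 .
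$$

If $K$ is a polyhedron, Theorem 4 applies with $h(t,x)=a(t)-(\bar C-C)x$. So the state is unique for every small error, whatever the feedthrough. Among semialgebraic cones with nonempty interior, only the polyhedral ones have this property.

**Theorem 5** (Dichotomy). *Let $K$ be a closed convex semialgebraic cone with nonempty interior. Let $D=0$, let $B$ be injective, and let (P) hold.*

*(a) If $K$ is polyhedral, then for all $\bar C$ in a neighbourhood of $C$, system $(\bar{\mathcal S})$ has at most one solution, for all $\bar A$, all $x_0$ and all Lipschitz $a$.*

*(b) If $K$ is not polyhedral, there is a linear subspace $\mathcal E\subset\mathbb R^{m\times n}$ of codimension at least three with the following property. Let $\bar C\notin\mathcal E$ be such that $\bar CB$ is positive definite, as it is for $\bar C$ near $C$. Then for all $\bar A$ and $x_0$ there are $T>0$ and $a\in C^\infty([0,T];\mathbb R^m)$ for which $(\bar{\mathcal S})$ has two solutions with different states.*

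*Proof.* Part (a) follows from Theorem 4 and the injectivity of $B$.

For (b), the semialgebraic set $\partial K$ is a finite disjoint union of connected real-analytic submanifolds [6, Proposition 2.9.10]. Since $\partial K$ is a topological hypersurface, the pieces of dimension $m-1$ are relatively open and their union is dense.

Suppose that the normal were constant on each of these pieces. Then $\partial K$ would lie in finitely many supporting hyperplanes. A segment from an interior point to a point outside $K$ would cross one of them, so $K$ would be the intersection of the corresponding half-spaces. Since $K$ is not polyhedral, some piece $\Sigma$ is a curved patch.

Let $\mathcal E$ be the set of $\bar C$ for which the compression of $\bar CB$ to $V(\Sigma)$ is symmetric. As $B$ is injective, its codimension is $d(d-1)/2$, where $d=\dim V(\Sigma)\ge3$. Now apply Lemma 8 with $r=1$ and $f(t,x)=\bar Ax$. ∎

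**Example 1.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Take $K=\{(u,s):|u|\le s\}$, $B=C=I$ and $\bar A=D=0$. For $\varepsilon\ne0$, let $\bar C(u,s)=((1+i\varepsilon)u,s)$. Put

$$
\omega=-2\varepsilon-\frac3\varepsilon,\qquad u(t)=e^{i\omega\log t},\qquad\mu=\frac32+\frac9{2\varepsilon^2},
$$

$$
\lambda^1=\mu(-u,1),\qquad\lambda^2=\Big(\big(2-\mu+\tfrac{3i}\varepsilon\big)u,\ \mu-1\Big).
$$

Both multipliers lie in $K=K^*$, because $(\mu-2)^2+9/\varepsilon^2=(\mu-1)^2$. Let $x^j=\int_0^t\lambda^j$ and $a=\bar Cx^2$. Since $(1+i\varepsilon)(-2-3i/\varepsilon)=1+i\omega$, we get

$$
\bar Cx^2-a=0,\qquad\bar Cx^1-a=t(u,1)\in K,\qquad\langle\lambda^1,t(u,1)\rangle=0 .
$$

These are two Lipschitz trajectories starting at the origin.

**Remark 2.** Example 1 is also a state-dependent sweeping process, with moving set $K+a(t)-(\bar C-I)x$. Its dependence on the state is linear, with Lipschitz constant $|\varepsilon|$. So for general convex sets, the range condition on $h$ in [15, Theorem 2] cannot be replaced by any smallness condition.

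## 5 Conclusions

On products of curved cones with zero feedthrough, uniqueness for all Lipschitz data holds exactly when $B$ is injective and the passivity condition holds after a rescaling of the outputs. Among semialgebraic cones with nonempty interior, only the polyhedral ones keep uniqueness under all small errors in the output matrix of such a system.

The classification does not cover every feedthrough. In particular, Theorem 3 leaves out the cases $\dim\ker D=2$ and $\ker D\ne\ker(D+D^T)$. Theorem 1 does not cover products that also contain polyhedral factors with zero feedthrough.

## References

1. P. Ballard, A counter-example to uniqueness in quasi-static elastic contact problems with small friction, *Internat. J. Engrg. Sci.* 37 (1999), 163–178.
2. N. E. Barabanov, Lyapunov indicator of discrete inclusions I, *Autom. Remote Control* 49 (1988), 152–157.
3. R. F. Bass, Two results from Mandelbaum's paper: "The dynamic complementarity problem", arXiv:2407.00833.
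4. R. F. Bass, K. Burdzy, Uniqueness for the Skorokhod problem in an orthant: critical cases, arXiv:2407.05140.
5. A. Bernard, A. El Kharroubi, Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$, *Stochastics Stochastics Rep.* 34 (1991), 149–167.
6. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
7. M. Brokate, P. Krejčí, H. Schnabel, On uniqueness in evolution quasivariational inequalities, *J. Convex Anal.* 11 (2004), 111–130.
8. M. K. Camlibel, L. Iannelli, A. Tanwani, Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators, arXiv:1903.10803.
9. M. K. Camlibel, J. M. Schumacher, Linear passive systems and maximal monotone mappings, *Math. Program.* 157 (2016), 397–420.
10. P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics Stochastics Rep.* 35 (1991), 31–62.
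11. S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.* 16 (1939), 93–97.
12. T. Kato, On the adiabatic theorem of quantum mechanics, *J. Phys. Soc. Japan* 5 (1950), 435–439.
13. P. Krejčí, Evolution variational inequalities and multidimensional hysteresis operators, in *Nonlinear Differential Equations*, Res. Notes Math. 404, Chapman & Hall/CRC, 1999, 47–110.
14. P. Krejčí, A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, *Z. Anal. Anwendungen* 20 (2001), 817–844.
15. B. K. Le, Lur'e dynamical systems with state-dependent set-valued feedback, arXiv:1903.01807.
16. R. T. Rockafellar, The elementary vectors of a subspace of $\mathbb R^N$, in *Combinatorial Mathematics and its Applications*, Univ. North Carolina Press, 1969, 104–127.
17. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
18. D. E. Stewart, Uniqueness for solutions of differential complementarity problems, *Math. Program.* 118 (2009), 327–345.
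19. A. Tanwani, B. Brogliato, C. Prieur, Well-posedness and output regulation for implicit time-varying evolution variational inequalities, *SIAM J. Control Optim.* 56 (2018), 751–781.
20. F. Wirth, The generalized spectral radius and extremal norms, *Linear Algebra Appl.* 342 (2002), 17–40.
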